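# WHICH PATTERNS OF DEPENDENCE CAN FEATURES HAVE? A SHARP THRESHOLD FOR PAIRS AND A UNIFORM BOUND FOR SUBSETS OF EVERY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature selection methods use the scores of some subsets to guide a search among others. We ask how freely information-based scores can vary when the features are discrete, with no bound on the number of levels or samples. For pairs there is a sharp threshold. Every rational table of symmetrical uncertainties with off-diagonal entries in $[0,1/2]$ occurs in a data set. For every $\delta>1/2$, it is undecidable whether a table with off-diagonal entries in $[0,\delta]$ is a limit of tables that occur. For larger subsets we show that, up to a common scale and a limit, all $2^n-1$ joint entropies can be chosen independently in a box below any symmetric entropy profile. Shannon's inequalities allow such a box to be at most twice as wide. Consequently, for every $n\ge2$, the closed entropy region with single entropies at most 1 has at least the volume of its Shannon outer bound shrunk by a factor of 15. The construction also gives every $k$-uniform access structure a secret-sharing scheme with information ratio at most 4 for long secrets, independently of $k$ and $n$.

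## 1 Introduction

A diagnostic test based on gene expression requires a small panel of genes to be chosen from many candidates. Fiasché et al. [1] did this for acute graft-versus-host disease, starting from 47 genes. They used a filter, Hall's Correlation-based Feature Selection (CFS) [2], which sees only a table of pairwise dependences. They also used wrappers, which score a panel as a whole. In both cases a best-first forward search chose the subsets to examine.

Any guarantee for such a procedure must rest on relations between the scores of different subsets. Some relations always hold. For example, a feature cannot be nearly a copy of each of two independent features. A full list of the relations between information scores would be a description of the entropy region, and no such description is known even for four variables.

Here we determine how much freedom these relations leave when the number of features is large. The results are as follows.

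a) Pairwise dependences up to one half obey no relations at all (Theorem 1).

b) Immediately above one half, pairwise tables encode the whole entropy region, and recognizing their limits is undecidable (Theorem 2).

c) The entropies of subsets of all sizes can be prescribed simultaneously, in ranges at least half as wide as Shannon's inequalities permit (Theorem 3). Hence all further information inequalities together reduce the volume by at most a constant factor per dimension (Theorem 4).

d) The panels of $k$ features that determine the class can form an arbitrary family, while all other panels of at most $k$ features are useless and each feature has at most four times the entropy of the class (Theorem 5). The best earlier factor known to us is $O(k^2)$ [3].

Our constructions use very many levels, for the class as well as the features, and very many samples. They show what can be deduced about scores without assumptions on the data. They make no claim about the clinical data of [1].

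Section 2 gives the definitions and discusses earlier work. Section 3 treats pairs and Section 4 treats panels of every size. Section 5 contains conclusions and open questions.

## 2 Methodology

### 2.1 Data and Entropy Functions

A *data set* is a finite table with equally likely rows and columns $X_1,\dots,X_n$. The class, when present, is one more column. Every distribution on a finite set is a limit of data sets. For $S\subseteq[n]=\{1,\dots,n\}$ we write $X_S=(X_i)_{i\in S}$ and call $S\mapsto H(X_S)$ the *entropy function*.

An entropy function vanishes at $\emptyset$ and is monotone and submodular. These are *Shannon's inequalities*, and the set functions satisfying them form a cone $\Gamma_n$. The closure of the set of entropy functions is denoted by $\overline{\Gamma^*_n}$. We use two known facts:

- $\overline{\Gamma^*_n}$ is a convex cone [4].
- No algorithm decides, given $m$ and an integer-valued function $h$ on the subsets of $[m]$, whether $h\in\overline{\Gamma^*_m}$ [5].

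Two elementary rules underlie our examples. First, if the $X_i$ are linear functions of a uniform vector over $\mathbb F_p$, then $H(X_S)$ is $\ln p$ times the rank of the map $X_S$. Second, if independent data sets are joined column by column, their entropy functions add.

### 2.2 Filter Approach

CFS assigns to a nonempty subset the merit

$$\mathrm{CFS}(S)=\frac{\sum_{i\in S}c_i}{\sqrt{\sum_{i,j\in S}r_{ij}}},\tag{1}$$

which is equation (1) of [1] with the averages written out. For discrete data, the standard choice [2] is the *symmetrical uncertainty*

$$r_{ij}=\frac{2I(X_i;X_j)}{H(X_i)+H(X_j)},\tag{2}$$

and $c_i$ is the same quantity for $X_i$ and the class.

By a *table* we mean a symmetric matrix with unit diagonal. It is *attainable* if it arises through (2) from a data set with nonconstant columns. It is *approximable* if it is a limit of attainable tables.

Matrices of pairwise information also underlie feature selection by quadratic and semidefinite programming [6, 7]. The matrix $(I(X_i;X_j))$ was once conjectured to be positive semidefinite. Jakobsen [8] proved this for three variables and disproved it for four. Robertson [9] characterized the $f$-divergences for which the analogous matrix is always positive semidefinite. Related embedding questions for algorithmic information distance are studied in [10, 11].

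### 2.3 Wrapper Approach

As an idealized wrapper score we take the information $I(X_S;C)$ that a panel carries about the class $C$. It is determined by the entropy function of the features and the class.

Cover and Van Campenhout [12] showed that every ordering of the Bayes errors of subsets that is compatible with inclusion can occur. Prescribing the values of entropies is a different problem, because inequalities beyond Shannon's hold [13], and infinitely many are needed for four variables [14].

The closest earlier constructions come from secret sharing. In a *$k$-uniform access structure*, sets larger than $k$ recover the secret, sets smaller than $k$ learn nothing, and each set of size $k$ is assigned one of these two outcomes. For long secrets, Applebaum and Arkis [15] obtained a ratio of share size to secret size that is independent of $n$ but exponential in $k$. Applebaum et al. [3] reduced it to $O(k^2)$.

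We borrow three devices. Involutions with prescribed commutation signs are standard in the theory of quasi-Clifford algebras [16]. Indexing coordinates by all Boolean functions, and acting on them by shifts and by addition of a target function, is an idea from [15, 17]. Evaluating a random polynomial is Shamir's method [18], which was extended to modules in [19].

## 3 Pairwise Tables: The Threshold at One Half

We first record what an approximable table must satisfy. For a set function $F$, write $F(A\mid A')=F(A\cup A')-F(A')$ and $I_F(x;y)=F(x)+F(y)-F(x,y)$.

**Lemma 1.** *If $(r_{xy})$ is approximable, there is $F\in\overline{\Gamma^*_n}$ with $\max_xF(x)=1$ and $I_F(x;y)=r_{xy}(F(x)+F(y))/2$. For distinct $v,x,y$ it satisfies*

$$0\le F(v\mid x,y)\le \ell_{vxy}(F),\tag{3}$$

*where*

$$\ell_{vxy}(F)=\Big(1-\frac{r_{vx}+r_{vy}}2\Big)F(v)-\frac{r_{vx}-r_{xy}}2F(x)-\frac{r_{vy}-r_{xy}}2F(y).$$

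**Proof.** Divide the entropy function of each approximating data set by its largest single entropy. The resulting functions are bounded by $n$ and lie in $\overline{\Gamma^*_n}$. Let $F$ be the limit of a subsequence. Submodularity gives

$$\begin{aligned}F(v\mid x,y)&\le F(v,x)+F(v,y)-F(v)-F(x,y)\\&=F(v)+I_F(x;y)-I_F(v;x)-I_F(v;y),\end{aligned}$$

and the last expression is $\ell_{vxy}(F)$. □

### 3.1 Tables up to One Half

**Theorem 1.** *Let $B$ be a rational symmetric matrix with positive diagonal such that*

$$0\le B_{ij}\le\tfrac12\min(B_{ii},B_{jj})\qquad(i\ne j).$$

*Then a positive multiple of $B$ is the matrix $(I(X_i;X_j))$ of a data set. In particular, every rational table with off-diagonal entries in $[0,1/2]$ is attainable. For each $\delta>1/2$, some $4\times4$ table with off-diagonal entries in $\{0,\delta\}$ is not approximable.*

**Proof.** We first realize an arbitrary graph $G$ on $[n]$. Let $E$ be the space of functions $\varphi:\mathbb Z_2^n\to\mathbb F_3$. Define

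$$(P_i\varphi)(z)=s_i(z)\varphi(z+e_i),\qquad s_i(z)=\prod_{j<i,\ ij\notin G}(-1)^{z_j}.$$

Since $s_i$ does not depend on $z_i$, we have $P_i^2=\mathrm{Id}$. For $j<i$, the sign $s_j$ does not depend on $z_i$, and flipping $z_j$ reverses $s_i$ exactly when $ij\notin G$. Thus $P_i$ and $P_j$ commute if $ij\in G$ and anticommute otherwise.

Let $V_i$ be the space of vectors fixed by $P_i$. Its elements are freely determined by their values on $\{z_i=0\}$, so $\dim V_i=2^{n-1}$.

If $ij\notin G$ and $\varphi\in V_i\cap V_j$, then $\varphi=P_iP_j\varphi=-P_jP_i\varphi=-\varphi$. Hence $V_i\cap V_j=0$.

If $ij\in G$, a common fixed vector is determined by its values on $\{z_i=z_j=0\}$. Every $\psi$ supported there extends to the common fixed vector $\psi+P_i\psi+P_j\psi+P_iP_j\psi$. Hence $\dim(V_i\cap V_j)=2^{n-2}$.

Choose a linear functional on $E$ uniformly at random, and let $X_i$ be its restriction to $V_i$. The map $(X_i,X_j)$ has rank $\dim(V_i+V_j)$. With $\kappa=2^{n-1}\ln3$, we obtain

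$$H(X_i)=\kappa,\qquad I(X_i;X_j)=\begin{cases}\kappa/2,&ij\in G,\\0,&ij\notin G.\end{cases}\tag{4}$$

Now scale $B$ to have integer entries. For each $l=1,\dots,\max_iB_{ii}$, take an independent copy of this construction for the graph $\{ij:l\le2B_{ij}\}$. In that copy, replace $X_i$ by a constant whenever $l>B_{ii}$. By the hypothesis on $B$, no endpoint of an edge is replaced. Joining the copies gives the matrix $\kappa B$.

For the last claim, put $\delta$ on the edges of a four-cycle and $0$ on its diagonals. Apply (3) at each vertex $v$, with $x,y$ its neighbours. The sum of the four inequalities is $(1-2\delta)\sum_vF(v)\ge0$, which is impossible. □

So even with equal entropies, a table can be very far from positive semidefinite. For even $n$, the balanced complete bipartite graph gives the eigenvalue $1-n/4$.

### 3.2 Tables above One Half

**Theorem 2.** *Fix $\delta>1/2$. From an integer-valued $h\in\Gamma_m$, $m\ge1$, one can compute a rational table $R(h)$ of order $2\cdot4^m$, with off-diagonal entries in $[0,\delta]$, such that*

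$$R(h)\text{ is approximable}\iff h\in\overline{\Gamma^*_m}.$$

*Consequently, approximability of rational tables with off-diagonal entries in $[0,\delta]$ is undecidable.*

**Proof.**

*a) The table.* Call each ordered pair $g=(S,T)$ of subsets of $[m]$ a *slot*. It has two *twin* indices, $(g,0)$ with label $S$ and $(g,1)$ with label $T$. Write $S_v$ for the label of an index $v$. Put

$$J(S,T)=h(S)+h(T)-h(S\cup T),\qquad\eta=h([m]),$$

so that $0\le J\le\eta$. By decreasing $\delta$ we may assume it is rational. Choose a positive integer $\lambda\ge2\eta$ with $\eta/(2\lambda)\le\delta-1/2$, and set

$$B_{vv}=2\lambda+h(S_v),\qquad B_{vx}=\begin{cases}J(S_v,S_x),&v,x\text{ twins},\\ \lambda+J(S_v,S_x),&v,x\text{ in different slots}.\end{cases}\tag{5}$$

Let $R(h)$ have entries $r_{vx}=2B_{vx}/(B_{vv}+B_{xx})$. Entries for twins lie in $[0,1/4]$. The other off-diagonal entries lie in $[2/5,\delta]$.

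*b) From $h$ to the table.* Suppose $h$ is the entropy function of $W_1,\dots,W_m$. Let $z$ range over the binary vectors indexed by the $d=4^m$ slots. Take finite-valued variables $\xi_z$ of entropy $4\lambda/2^d$, independent of each other and of $W$. For $v=(g,b)$ put

$$X_v=\big((\xi_z)_{z_g=b},\ W_{S_v}\big).$$

The first component has entropy $2\lambda$. Twins share none of it, and indices in different slots share half. So the mutual information matrix is (5). For a general $h\in\overline{\Gamma^*_m}$, keep $\lambda$ fixed and apply this construction to entropy functions converging to $h$.

*c) The table fixes the single entropies.* Conversely, suppose $R(h)$ is approximable, and take $F$ from Lemma 1. Say that a slot $(S,T)$ *covers* an index $v$ outside it if

$$S_v\in\{S,\,T,\,S\cup T\},\qquad\text{or}\qquad T=\emptyset\text{ and }S_v\subseteq S.$$

Let $x,y$ be the indices of that slot. In each of these cases,

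$$B_{vv}+B_{xy}-B_{vx}-B_{vy}=h(S_v\cup S)+h(S_v\cup T)-h(S_v)-h(S\cup T)=0.$$

Thus the linear form $\ell_{vxy}$ vanishes on the diagonal of $B$.

Put $t=\min_vF(v)/B_{vv}$ and $e(v)=F(v)-tB_{vv}\ge0$. When the slot of $x,y$ covers $v$, we have $\ell_{vxy}(e)=\ell_{vxy}(F)\ge0$. The coefficients of $e(x)$ and $e(y)$ are strictly negative, since $2/5>1/4$. Therefore $e(v)=0$ implies $e(x)=e(y)=0$.

Take $v$ with $e(v)=0$ and let $S$ be its label. As $T$ varies, all but at most one of the slots $(S,T)$ cover $v$, so $e$ vanishes on them. A remaining slot covers the first index of any of the others. Hence $e$ vanishes on every slot $(S,T)$. Every label $T$ now belongs to an index where $e$ vanishes, and repeating the argument gives $e\equiv0$.

Since $\max_vF(v)=1$, we have $t>0$. Replace $F$ by $F/t$. Then $F(v)=B_{vv}$ and $I_F(v;x)=B_{vx}$. By (3),

$$F(v\mid x,y)=0\quad\text{whenever the slot of }x,y\text{ covers }v.\tag{6}$$

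*d) From the table to $h$.* Say that a set of indices $A'$ *determines* $A$ if $F(A\mid A')=0$. By Shannon's inequalities, this relation is transitive and is preserved by unions. Let $Y_S$ consist of the two indices of the slot $(S,\emptyset)$. From (5), $F(Y_S)=4\lambda+h(S)$.

By (6), $Y_S$ determines every index whose label is contained in $S$. In particular, it determines $Y_T$ for $T\subseteq S$. Also, $Y_S\cup Y_T$ determines both indices of the slot $(S,T)$, and these determine every index with label $S\cup T$. Hence $Y_S\cup Y_T$ determines $Y_{S\cup T}$.

It follows that $Y_S$ and $Y_\emptyset\cup\bigcup_{i\in S}Y_{\{i\}}$ determine each other. Therefore

$$F\Big(\bigcup_{i\in S}Y_{\{i\}}\ \Big|\ Y_\emptyset\Big)=F(Y_S)-F(Y_\emptyset)=h(S).\tag{7}$$

For actual random variables, the left side of (7), as a function of $S$, is an average of entropy functions over the values of the conditioning variable. Since $F$ is a limit of entropy functions and $\overline{\Gamma^*_m}$ is closed and convex, $h\in\overline{\Gamma^*_m}$.

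Finally, membership in $\Gamma_m$ can be checked directly. An algorithm for approximability would therefore decide membership in $\overline{\Gamma^*_m}$, contrary to [5]. □

### 3.3 Consequence for the CFS Search

Knowing that a table comes from data does not make the search easier in the worst case.

**Corollary 1.** *Suppose the input is the rational table of $n$ features and a class, with the promise that it is attainable. The best single feature has merit within a factor $\sqrt n$ of the maximum of (1). For every $\varepsilon>0$, achieving the factor $n^{1/2-\varepsilon}$ is NP-hard.*

**Proof.** The first claim follows from $\mathrm{CFS}(S)\le\sqrt{|S|}\max_ic_i$.

For the second, take a graph with independence number $\alpha$. Put $c_i=1/2$, put $r_{ij}=1/2$ on edges, and put $r_{ij}=0$ on non-edges. Theorem 1 makes this table attainable. If $S$ spans $e_S$ edges, then

$$4\,\mathrm{CFS}(S)^2=\frac{|S|^2}{|S|+e_S}.$$

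A maximum independent set has merit $\sqrt\alpha/2$. Conversely, the greedy proof of Turán's bound finds in $S$ an independent set of size at least $|S|^2/(|S|+2e_S)\ge2\,\mathrm{CFS}(S)^2$. A factor $\rho$ for the merit thus gives a factor $2\rho^2$ for maximum independent set. That problem is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ [20]. □

## 4 Panels of Every Size

### 4.1 Prescribing All Joint Entropies

A member of $\Gamma_n$ that depends only on $|S|$ is a nondecreasing concave function of $|S|$. It can therefore be written as $\sum_{k=1}^na_k\min(|S|,k)$ with $a_k\ge0$. We show that all its values can be lowered independently.

**Theorem 3.** *Let $a_1,\dots,a_n\ge0$. For each nonempty $S\subseteq[n]$, choose any $w(S)\in[0,a_{|S|}/4]$, and put $w(\emptyset)=0$. Then*

$$h(S)=\sum_{k=1}^na_k\min(|S|,k)-w(S)\tag{8}$$

*belongs to $\overline{\Gamma^*_n}$. If all the numbers are rational, a positive multiple of $h$ is the entropy function of a data set. For $k<n$, the range at size $k$ cannot be extended beyond $a_k/2$.*

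The main step treats one size at a time.

**Lemma 2.** *Let $1\le k\le n$ and let $\mathcal H$ be any family of $k$-subsets of $[n]$. Put $N=2^{2^n}$ and let $p>2^n$ be prime. There is a data set with*

$$\frac{H(X_S)}{N\ln p}=\begin{cases}k-\frac14,&S\in\mathcal H,\\ \min(|S|,k),&S\notin\mathcal H.\end{cases}\tag{9}$$

**Proof.** The features will be values of a random polynomial of degree at most $k$ at commuting operators. If the polynomial vanishes at $k$ of them, their product links its leading and constant coefficients. We restrict these two coefficients so that the link detects membership in $\mathcal H$.

*a) The operators.* Let $\Omega$ be the set of all functions $u$ from the subsets of $[n]$ to $\mathbb Z_2$. Let $E$ be the $N$-dimensional space of functions $\varphi:\Omega\to\mathbb F_p$. For $A\subseteq[n]$, define

$$(\sigma_Au)(A')=u(A\,\triangle\,A'),\qquad(\tau_A\varphi)(u)=\varphi(\sigma_Au),$$

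where $\triangle$ is symmetric difference. Then $\tau_A\tau_{A'}=\tau_{A\triangle A'}$.

Put $T_i=i\,\tau_{\{i\}}$. These operators commute and are invertible. Since $p>2n$ and

$$(T_i-T_j)(T_i+T_j)=(i^2-j^2)\,\mathrm{Id},$$

the difference $T_i-T_j$ is invertible for $i\ne j$.

*b) Two subspaces.* Let $f\in\Omega$ equal $0$ on $\mathcal H$ and $1$ elsewhere. Since $f(\emptyset)=1$, we have $f\ne0$. Define

$$K=\{\varphi:\varphi(u)=0\text{ whenever }u(\emptyset)=1\},$$
$$L=\{\varphi:\varphi(u+f)=\varphi(u)\text{ for all }u\}.$$

Both have dimension $N/2$. The space $\tau_SK$ consists of the functions supported on $\{u:u(S)=0\}$.

If $f(S)=1$, every pair $\{u,u+f\}$ has a member outside this set. If $f(S)=0$, the set is a union of $N/4$ such pairs. Hence

$$\dim(L\cap\tau_SK)=\begin{cases}N/4,&S\in\mathcal H,\\0,&S\notin\mathcal H.\end{cases}\tag{10}$$

*c) The features.* Let $\mathcal P$ be the space of polynomials

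$$\Phi(t)=\sum_{j=0}^kt^jb_j,\qquad b_0\in L,\quad b_1,\dots,b_{k-1}\in E,\quad b_k\in K.$$

Its dimension is $kN$. Choose $\Phi$ uniformly in $\mathcal P$ and set

$$X_i=\Phi(T_i)=\sum_{j=0}^kT_i^{\,j}b_j\in E.\tag{11}$$

The usual factor theorem holds for every polynomial $\Psi$ with coefficients in $E$. Indeed, division gives $\Psi(t)=(t-T_i)Q(t)+\Psi(T_i)$. If $\Psi$ vanishes at $T_i$ and $T_j$ with $i\ne j$, commutativity gives $(T_j-T_i)Q(T_j)=0$, so $Q(T_j)=0$. By induction,

$$\Psi(T_i)=0\text{ for all }i\in S\iff\Psi(t)=\prod_{i\in S}(t-T_i)\,Q(t)\text{ for some }Q.\tag{12}$$

*d) The ranks.* If $|S|>k$, then (12) shows that $\Phi\mapsto X_S$ is injective. Its rank is $kN$.

If $0<|S|=s<k$, consider the polynomials $tQ(t)$ with $\deg Q<s$. They form a subspace of $\mathcal P$ of dimension $sN$. By (12) and the invertibility of the $T_i$, the map $\Phi\mapsto X_S\in E^S$ is injective on this subspace. It is therefore onto, and its rank is $sN$.

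If $|S|=k$, the kernel consists of the polynomials $\prod_{i\in S}(t-T_i)\,b$ with $b\in K$ whose constant coefficient

$$(-1)^k\Big(\prod_{i\in S}i\Big)\tau_Sb\tag{13}$$

lies in $L$. The scalar in (13) is nonzero, so the kernel is isomorphic to $L\cap\tau_SK$. Now (10) gives (9). □

**Proof of Theorem 3.** In the rational case, scale so that all $a_k$ and all $4w(S)$ are integers. For each $k$ and each $l=1,\dots,a_k$, apply Lemma 2 independently, with the same $p$, to

$$\mathcal H_{k,l}=\{S:|S|=k,\ 4w(S)\ge l\}.$$

A set $S$ of size $k$ lies in exactly $4w(S)$ of these families. Joining the data sets gives the entropy function $(N\ln p)\,h$. The real case follows because $\overline{\Gamma^*_n}$ is a closed cone.

For the last claim, take two $k$-sets $S,T$ with $|S\cap T|=k-1$, and let $w$ vanish on all other sets. Then

$$h(S)+h(T)-h(S\cap T)-h(S\cup T)=a_k-w(S)-w(T).$$

Submodularity fails if both $w(S)$ and $w(T)$ exceed $a_k/2$. □

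### 4.2 The Volume of the Entropy Region

We regard set functions vanishing at $\emptyset$ as points of $\mathbb R^D$, where $D=2^n-1$. Let $U$ be the set of those with $h(\{i\})\le1$ for all $i$.

**Theorem 4.** *For every $n\ge2$,*

$$1\le\left(\frac{\operatorname{vol}(\Gamma_n\cap U)}{\operatorname{vol}(\overline{\Gamma^*_n}\cap U)}\right)^{1/D}\le4(1+\mathrm e)<15.$$

**Proof.** The first inequality follows from inclusion. Put $\Pi=\prod_{|S|\ge2}\binom n{|S|}$.

Apply Theorem 3 with $a_k=\binom nk/D$. These weights sum to 1, so the box (8) lies in $U$. Hence

$$\operatorname{vol}(\overline{\Gamma^*_n}\cap U)\ge\frac{n^n\,\Pi}{(4D)^D}.\tag{14}$$

To bound the Shannon region, we change coordinates. Put $s(\{i\})=h(\{i\})$. For $|S|\ge2$, let $s(S)$ be the average, over pairs $\{i,j\}\subseteq S$, of

$$h(S\setminus\{i\})+h(S\setminus\{j\})-h(S\setminus\{i,j\})-h(S).$$

When sets are ordered by size, the map $h\mapsto s$ is triangular with diagonal entries $\pm1$. It therefore preserves volume.

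Let $h\in\Gamma_n\cap U$, and let $\mu_k$ be the average of $h$ over the $k$-sets. All $s(S)$ are nonnegative, and

$$\sum_{|S|\ge2}\frac{s(S)}{\binom n{|S|}}=\sum_{k=2}^n(2\mu_{k-1}-\mu_{k-2}-\mu_k)=\mu_1-(\mu_n-\mu_{n-1})\le1.$$

Thus $s$ lies in the product of $[0,1]^n$ and a simplex of volume $\Pi/(D-n)!$. Combining this with (14) and $(D-n)!\ge((D-n)/\mathrm e)^{D-n}$, the quantity in the theorem is at most

$$4\Big(\frac Dn\Big)^{n/D}\Big(\frac{\mathrm eD}{D-n}\Big)^{(D-n)/D}\le4(1+\mathrm e).$$

The last step is the weighted inequality between arithmetic and geometric means. □

### 4.3 Arbitrary Families of Diagnostic Panels

**Theorem 5.** *Let $1\le k\le n$ and let $\mathcal H$ be any family of $k$-subsets of $[n]$. There is a data set whose class $C$ is uniform on $q>1$ values, and whose features each take at most $q^4$ values, such that:*

*a) $X_S$ determines $C$ if $S\in\mathcal H$ or $|S|>k$;*

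*b) $X_S$ is independent of $C$ for every other $S$.*

*One may take $q=p^{N/4}$, with $p$ and $N$ as in Lemma 2.*

**Proof.** Keep the notation of Lemma 2. By (10), the space $L+\tau_SK$ has dimension $3N/4$ for $S\in\mathcal H$.

There is a subspace $M\subseteq E$ of dimension $N/4$ that meets $L$, and each of these spaces, only in $0$. To build it, add one basis vector at a time. While $\dim M<N/4$, the next vector must avoid at most $2^n$ proper subspaces. This is possible because $2^np^{N-1}<p^N$.

Choose $C$ uniformly in $M$, independently of $\Phi$, and use the features

$$X_i=\Phi(T_i)+C.$$

They take at most $p^N=q^4$ values.

If $|S|\le k$ and $S\notin\mathcal H$, then $(\Phi(T_i))_{i\in S}$ is uniform on $E^S$ by (9). So $X_S$ is uniform for every value of $C$, which proves b).

For a), by linearity it is enough to show that $c=0$ whenever $\Phi\in\mathcal P$, $c\in M$ and the polynomial $\Phi+c$ vanishes at $T_i$ for all $i\in S$. If $|S|>k$, then (12) gives $b_0+c=0$, so $c\in L$. If $S\in\mathcal H$, then (13) gives $b_0+c\in\tau_SK$, so $c\in L+\tau_SK$. In both cases $c=0$ by the choice of $M$. □

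Read the class as a secret and the features as shares. Theorem 5 then gives a perfect secret-sharing scheme with information ratio at most 4 for every $k$-uniform access structure. For long secrets, this removes the dependence on $k$ from the bounds of [3, 15].

## 5 Conclusions and Future Work

We examined which patterns of dependence a feature selection method can meet. When the number of levels is unrestricted, a filter can assume no relation between symmetrical uncertainties that are all at most one half. Above that value, no algorithm recognizes the approximable tables. For whole panels, the freedom to prescribe entropies does not decay with the panel size or the number of features, once it is measured against Shannon's inequalities. Guarantees for searches such as those of [1] must therefore use further properties of the data, such as a small number of levels or a model of gene expression.

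Two questions remain. The best constant in Theorem 3 lies between $1/4$ and $1/2$, and we have not determined it. Also, the dimension of our construction is exponential in $n$ for pairs and doubly exponential for general panels. It would be useful to know how much of this freedom survives when the entropy of each feature is polynomial in $n$.
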